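# Exact Loss and Complexity of a Variational Inequality Condition for Approximate Proper Solutions of Convex Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Hai, Huerga, Khanh and Novo proved that the solutions of an approximate vector variational inequality are approximate Henig proper solutions of a multiobjective problem. In this paper, we determine how far this condition is from being necessary and how hard it is to check. We consider unconstrained problems with a continuous cone-convex objective and a solid pointed polyhedral ordering cone. For each convex approximation set contained in the cone and bounded away from zero, we find the least factor $K$, possibly infinite, by which the error must be enlarged to make the condition necessary. We then take rational data, piecewise affine objectives, and a translate of the cone by an interior vector as approximation set. Approximate proper efficiency of a given point is decidable in polynomial time. The same holds for the variational inequality if the cone is simplicial, but checking it is NP-hard for every other fixed cone. Finally, when the cone, its translate and its dilation parameter are part of the input, it is NP-hard to tell whether the factor needed at a point is at most $1+\delta$ or greater than $(1-\delta)K$.

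**Keywords** approximate proper solutions · vector variational inequalities · strong approximate subdifferential · polyhedral cones · NP-hardness

**Mathematics Subject Classification (2020)** 90C29 · 90C33 · 49J52 · 90C60

## 1 Introduction

Vector variational inequalities go back to Giannessi [4], and one of their main uses is to recognize solutions of multiobjective problems. For convex objectives and the componentwise order, they characterize exact weak and proper efficiency; see, for instance, [10,15].

Hai, Huerga, Khanh and Novo [7, Section 6] carried this idea over to approximate proper solutions in the sense of [6] and to arbitrary polyhedral cones. They defined an approximate vector variational inequality through the strong approximate subdifferential of [5] and derived an Ekeland variational principle for it. They also showed that its solutions are approximate proper solutions with the same error [7, Theorem 5]. Their conditions are written in terms of the matrix of the cone, with computation in mind. This raises two questions. How much is lost by using the variational inequality? Can it be checked efficiently?

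We answer the first question with an exact constant, for continuous cone-convex objectives and convex approximation sets bounded away from zero (Theorem 1). The tool is a lifting of scalar lower bounds to vector affine minorants. For the orthant, this lifting follows from the sum rule for $\varepsilon$-subdifferentials, and for exact subgradients it goes back to Zowe [16]. Approximate versions appear as regularity hypotheses in [3,5]. We prove the version we need without a lattice assumption.

Our main result concerns the second question. Take rational piecewise affine objectives and the approximation set $q+D$, with $q$ interior to the ordering cone $D$. Checking the variational inequality at a given point is a linear program when $D$ is simplicial, and it is NP-hard for *every* other fixed $D$ (Theorem 2). This includes cones with four facets in $\mathbb R^3$. The property that the inequality is meant to certify is a linear program for all cones. When the cone varies, even the two extremes allowed by Theorem 1 are NP-hard to tell apart (Theorem 3). We know of no earlier optimal constant or hardness result for this variational inequality.

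Three ingredients of the reductions are borrowed. The encoding of binary vectors on a parabola follows Pardalos and Vavasis [12] and Matsui [11]. Two-prover games were used for quadratic programming by Bellare and Rogaway [2]. Selecting a representing measure by a strictly convex function is a device of Choquet theory [13]. The new step is Proposition 1, by which the variational inequality can impose unrelated polyhedral constraints on the different facets of the cone.

Section 2 fixes the notation, and Section 3 gives the optimal converse. Sections 4 and 5 treat fixed and variable cones, respectively. Section 6 concludes.

## 2 Preliminaries

Let $X$ be a real Hausdorff topological vector space, let $n\ge2$, and let
$$D:=\{y\in\mathbb R^n: a_i\cdot y\ge0,\ i=1,\dots,p\},$$
where the $a_i\neq0$ are the rows of a matrix $A$ of rank $n$. We assume that $\operatorname{int}D\ne\emptyset$ and write $y\le_Dy'$ when $y'-y\in D$. The cone $D$ is *simplicial* if its polar cone $D^+$ is generated by $n$ vectors. Vectors are identified with linear forms, and $\mu T$ denotes the composition of a form $\mu$ with a mapping $T$. A mapping $f:X\to\mathbb R^n$ is *$D$-convex* if every $a_if$ is convex.

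Put $\xi:=\sum_ia_i$ and, for $\rho\ge0$, $\alpha_i:=a_i+\rho\xi$. The dilating cones of Kaliszewski [8] are
$$D_\rho:=\{y:\alpha_i\cdot y\ge0,\ i=1,\dots,p\}.$$
They are pointed, and $D\setminus\{0\}\subset\operatorname{int}D_\rho$ for $\rho>0$. We define
$$W_\rho:=D_\rho^+\setminus\{0\}\quad(\rho>0),\qquad W_0:=\bigcup_{\rho>0}W_\rho=\operatorname{int}D^+ .$$
For $\rho>0$, $W_\rho$ consists of the positive multiples of the points of $\operatorname{co}\{\alpha_1,\dots,\alpha_p\}$, while $W_0=\{\sum_i\lambda_ia_i:\lambda_i>0\text{ for all }i\}$. If $\mu\in W_0$, the sets $\{e\in D:\mu\cdot e\le t\}$ are compact, and
$$e\in D,\ \mu\cdot e=0\ \Longrightarrow\ e=0.\tag{1}$$

Let $\emptyset\ne C\subset D\setminus\{0\}$, $\tau_C(\mu):=\inf_{c\in C}\mu\cdot c$ and $\tau_i:=\tau_C(a_i)$. For the approximation set $C+D_\rho$, the notion of [6] takes the following form (see [7, Definition 5 and Remark 2]).

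**Definition 1** Let $\varepsilon\ge0$ and $\rho>0$. A point $x_0\in X$ is a Henig $(C+D_\rho,\varepsilon)$-proper solution of the problem of minimizing $f$ on $X$, written $x_0\in\mathrm{He}_\rho(f,C,\varepsilon)$, if
$$(f(X)-f(x_0)+\varepsilon C)\cap(-\operatorname{int}D_\rho)=\emptyset .$$
We put $\mathrm{He}_0(f,C,\varepsilon):=\bigcup_{\rho>0}\mathrm{He}_\rho(f,C,\varepsilon)$.

**Definition 2** ([5], [7, Lemma 7]) For $\varepsilon>0$, the strong subdifferential $\partial^s_{C,\varepsilon}f(x_0)$ is the set of continuous linear mappings $T:X\to\mathbb R^n$ such that
$$a_i\cdot\big(f(x)-f(x_0)-T(x-x_0)\big)\ge-\varepsilon\tau_i\quad\text{for all }x\in X\text{ and all }i .$$

For $\varepsilon>0$ and $\varepsilon'\geq0$, the approximate vector variational inequality of [7] is
$$\text{Find }x_0\in X\text{ such that }x_0\in\mathrm{He}_\rho(T,C,\varepsilon')\text{ for some }T\in\partial^s_{C,\varepsilon}f(x_0).\tag{AVVIP}$$

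**Lemma 1** *Let $\rho\ge0$ and $\varepsilon>0$.*

(a) *If $f$ is $D$-convex and $C$ is convex, then $x_0\in\mathrm{He}_\rho(f,C,\varepsilon)$ if and only if some $\mu\in W_\rho$ satisfies $\mu f\ge\mu f(x_0)-\varepsilon\tau_C(\mu)$ on $X$.*

(b) *The point $x_0$ solves (AVVIP) if and only if $\mu T=0$ for some $\mu\in W_\rho$ and $T\in\partial^s_{C,\varepsilon}f(x_0)$.*

*Proof* The case $\rho=0$ follows by taking unions, so let $\rho>0$. Necessity in (a) is obtained by separating the convex set $f(X)-f(x_0)+\varepsilon C+D$ from $-\operatorname{int}D_\rho$. Sufficiency holds because $\mu$ is negative on $-\operatorname{int}D_\rho$.

The set $\varepsilon'C+\operatorname{int}D_\rho$ lies in $\operatorname{int}D_\rho$ and contains a positive multiple of each point of that cone. Hence $x_0\in\mathrm{He}_\rho(T,C,\varepsilon')$ if and only if the subspace $T(X)$ misses $\operatorname{int}D_\rho$. Separation gives (b). ∎

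We call a form $\mu$ as in (b) a *multiplier* at $x_0$. The solution set of (AVVIP) does not depend on $\varepsilon'$, and we denote it by $\mathrm{VI}_\rho(f,C,\varepsilon)$. It increases with $\varepsilon$ and is contained in $\mathrm{VI}_0(f,C,\varepsilon)$. In this notation, [7, Theorem 5] states that
$$\mathrm{VI}_\rho(f,C,\varepsilon)\subset\mathrm{He}_\rho(f,C,\varepsilon).\tag{2}$$

## 3 The optimal converse of the sufficient condition

In this section, $C$ is convex and $0\notin\operatorname{cl}C$, so that $\tau_C>0$ on $W_0$. For $d\in D$, put $|d|_C:=\max_i(a_i\cdot d)/\tau_i$, with $0/0=0$ and $t/0=\infty$ for $t>0$. Define
$$K_\rho(C):=\sup\left\{\frac{\tau_C(\mu)\,|d|_C}{\mu\cdot d}:\ \mu\in W_\rho,\ d\in D\setminus\{0\}\right\}.$$
We need two lemmas.

**Lemma 2** *Let $f$ be continuous and $D$-convex, let $\mu\in W_0$, and suppose that $\mu f\ge\theta$ on $X$ for some $\theta\in\mathbb R$. Then there is a continuous affine mapping $\ell\le_Df$ such that $\mu\ell$ is constant and at least $\theta$.*

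*Proof* It is enough to obtain $\mu\ell\ge\theta$, since an affine function that is bounded below is constant.

First let $X$ be Euclidean. Convolution with nonnegative mollifiers gives smooth $D$-convex mappings $f_k\to f$ with $\mu f_k\ge\theta$. Let $x_k$ minimize $\mu f_k+\|\cdot\|^2/k$, and let $\ell_k$ be the tangent affine mapping of $f_k$ at $x_k$. Then $\ell_k\le_Df_k$ and
$$\mu\ell_k(x)=\mu f_k(x_k)-\frac2k\,x_k\cdot(x-x_k)\ge\theta-\frac{\|x\|^2}{2k}.$$
For each $x$, the vectors $f_k(x)-\ell_k(x)$ lie in $D$ and have bounded images under $\mu$, so they are bounded. A subsequence of $(\ell_k)$ therefore converges, and its limit has the required properties.

In general, each set $Y_x:=\{y:y\le_Df(x),\ \mu\cdot y\ge\theta\}$ is compact and contains $f(x)$. For a finite dimensional subspace $E\subset X$, the elements of $\prod_{x\in X}Y_x$ that are affine on $E$ form a closed set, which is nonempty by the first step. These sets have the finite intersection property. Tychonoff's theorem gives an affine $\ell$ with $\ell(x)\in Y_x$ for all $x$. Each $a_i\ell\le a_if$ is bounded above near $0$, and hence continuous. As $A$ has rank $n$, $\ell$ is continuous. ∎

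**Lemma 3** *Let $Z\subset\mathbb R^n$ be a subspace, let $v\in\mathbb R^n$ and $d\in D$, and define the $D$-convex mapping*
$$f(\zeta,r):=\zeta-rv+\max\{r-1,0\}\,d,\qquad(\zeta,r)\in Z\times\mathbb R .$$

(a) *If $\mu\in Z^\perp$ and $0\le\mu\cdot v\le\mu\cdot d$, then $\mu f\ge-\mu\cdot v$.*

(b) *For $\eta>0$, we have $0\in\mathrm{VI}_\rho(f,C,\eta)$ if and only if there exist $\mu\in W_\rho\cap Z^\perp$ and $e\in\mathbb R^n$ such that*
$$0\le_De\le_Dd,\qquad|e|_C\le\eta,\qquad\mu\cdot e=\mu\cdot v .$$

*Proof* In (a), $\mu f$ attains its minimum at $r=1$.

For (b), write a linear mapping as $T(\zeta,r)=\zeta+S\zeta+r(e-v)$. It belongs to $\partial^s_{C,\eta}f(0)$ if and only if
$$a_iS\zeta+r\,a_i\cdot e\le\eta\tau_i+\max\{r-1,0\}\,a_i\cdot d\quad\text{for all }\zeta,r,i .$$
This means that $S=0$ and $0\le a_i\cdot e\le\min\{a_i\cdot d,\eta\tau_i\}$ for all $i$. Now apply Lemma 1(b). ∎

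**Theorem 1** *Let $\rho\ge0$, and let $C\subset D$ be nonempty and convex with $0\notin\operatorname{cl}C$.*

(a) *If $K:=K_\rho(C)$ is finite, then for every continuous $D$-convex $f$ and every $\varepsilon>0$,*
$$\mathrm{VI}_\rho(f,C,\varepsilon)\subset\mathrm{He}_\rho(f,C,\varepsilon)\subset\mathrm{VI}_\rho(f,C,K\varepsilon).$$

(b) *If $0<\eta<K_\rho(C)$, there is a continuous $D$-convex $f:\mathbb R\to\mathbb R^n$ such that $0\in\mathrm{He}_\rho(f,C,1)$ and $0\notin\mathrm{VI}_0(f,C,\eta)$.*

*Proof* (a) The first inclusion is (2). Let $x_0\in\mathrm{He}_\rho(f,C,\varepsilon)$, and take $\mu$ from Lemma 1(a). Apply Lemma 2 with $\theta=\mu f(x_0)-\varepsilon\tau_C(\mu)$, and write
$$\ell(x)=f(x_0)-d+T(x-x_0).$$
Then $d\in D$, $\mu T=0$ and $\mu\cdot d\le\varepsilon\tau_C(\mu)$. By the definition of $K$, $|d|_C\le K\varepsilon$. Since $\ell\le_Df$, we obtain $T\in\partial^s_{C,K\varepsilon}f(x_0)$, and Lemma 1(b) applies.

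(b) Choose $\mu\in W_\rho$ and $d\in D$ with $\mu\cdot d=\tau_C(\mu)$ and $|d|_C>\eta$. Take $f$ from Lemma 3 with $Z=\{0\}$ and $v=d$. Lemmas 3(a) and 1(a) give $0\in\mathrm{He}_\rho(f,C,1)$. If $0\in\mathrm{VI}_0(f,C,\eta)$, the vector $e$ of Lemma 3(b) equals $d$ by (1). This contradicts $|d|_C>\eta$. ∎

**Corollary 1** (a) *The constant $K_\rho(C)$ is finite if and only if $\rho>0$ and all $\tau_i>0$. If all $\tau_i>0$, it has exact order $1/\rho$ as $\rho\to0$.*

(b) *Let $\rho>0$ and $C=q+D$, with $a_i\cdot q=1$ for all $i$. Then $K_\rho(C)\le p+1/\rho$. Equality holds if some $d\in D$ is annihilated by all rows except one, and in particular if $A$ is the identity matrix.*

*Proof* If some $\tau_i=0$, then $|d|_C=\infty$ on $\operatorname{int}D$. Suppose that all $\tau_i>0$ and $\rho>0$.

For $\mu\in\operatorname{co}\{\alpha_1,\dots,\alpha_p\}$ and $d\in D$, we have $\mu\cdot d\ge\rho\max_ia_i\cdot d$. On the other hand, as $n\ge2$, there exist $d\in D\setminus\{0\}$ and $j$ with $a_j\cdot d=0$. For this pair and any $c\in C$, we obtain
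$$\frac{\tau_C(\alpha_j)\,|d|_C}{\rho\,\xi\cdot d}\le K_\rho(C)\le\frac{\max_i\alpha_i\cdot c}{\rho\min_i\tau_i}.$$
Since $\tau_C(\alpha_j)\ge\tau_j$ and $K_0(C)\ge K_\rho(C)$, part (a) follows.

In (b), the upper bound with $c=q$ is $p+1/\rho$. So is the lower bound when only one row is positive at $d$. ∎

*Remark 1* (a) The set $C=B+D$, with $B=\{y\in D:\xi\cdot y=1\}$, is considered in [7, Remark 15]. It has $\tau_i=0$ for each row that defines a facet. Hence no finite enlargement of the error reverses (2) for this set.

(b) For $\rho>0$, the minimax theorem gives
$$K_\rho(C)=\sup_{d\in B}\ |d|_C\inf_{c\in C}\varphi_{D_\rho,d}(c),\qquad\varphi_{D_\rho,d}(c):=\max_i\frac{\alpha_i\cdot c}{\alpha_i\cdot d}.$$
The infimum is the coefficient of $\varepsilon/\lambda$ in the Ekeland principle [7, Theorem 3], for the direction $d$.

## 4 A complexity dichotomy for a fixed ordering cone

From now on, $C=q+D$ with $q\in\operatorname{int}D$, and $A$, $q$ and $\rho$ are rational. An *instance* consists of a rational $\varepsilon>0$ and a mapping on a Euclidean space of the form
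$$f(x)=Lx+\sum_k\phi_k(x)\,d_k,\qquad d_k\in D,\qquad\phi_k(x)=\max_l\,(g_{kl}\cdot x-\theta_{kl}).\tag{3}$$
All coefficients are rational and listed explicitly. Such an $f$ is $D$-convex. After translations, we may assume that the point to be tested is $x_0=0$ and that $\phi_k(0)=0$. Then
$$T\in\partial^s_{C,\varepsilon}f(0)\iff f(x)-Tx+\varepsilon q\in D\quad\text{for all }x.\tag{4}$$

Let $b_1,\dots,b_m$ be rational generators of the distinct extreme rays of $D^+$. Choose a rational $d\in\operatorname{int}D$ for which the ratios $(b_i\cdot q)/(b_i\cdot d)$ are distinct. This only excludes finitely many hyperplanes. Normalize so that $b_i\cdot d=1$. The numbers $\beta_i:=b_i\cdot q$ are then positive and distinct, and the $b_i$ are the vertices of
$$M:=\{\mu\in D^+:\mu\cdot d=1\}.$$
We call $\mu$ *generic* if it is not in the span of any $n-1$ of the $b_i$. The support function of a polytope $Q$ is denoted by $h_Q$.

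**Proposition 1** *Let $\Omega\subset M\cap W_\rho$ be a closed segment of generic points, and let $Q_1,\dots,Q_m\subset\mathbb R^N$ be nonempty polytopes. On $\mathbb R^n\times\mathbb R^n\times\mathbb R^N\times\mathbb R$, define*
$$\phi(y,y',x,r):=\max\Big\{r,\ \max_i\big[b_i\cdot y+h_{Q_i}(x)-\beta_i\big]\Big\}+h_\Omega(y'),$$
$$f(y,y',x,r):=\phi(y,y',x,r)\,d-y-y' .$$
*For $\varepsilon=1$, a form $\mu\in M$ is a multiplier at $0$ if and only if $\mu\in\Omega$ and there is a linear mapping $S:\mathbb R^N\to\mathbb R^n$ with*
$$\mu S=0,\qquad b_iS\in Q_i\quad(i=1,\dots,m).\tag{5}$$

*Proof* Note that $f(0)=0$. If $\mu\in\Omega$ and (5) holds, put
$$T(y,y',x,r):=Sx+(\mu\cdot y')d-y'.$$
Then $\mu T=0$ and
$$b_i\cdot(f-T+q)=\phi-(b_i\cdot y+b_iSx-\beta_i)-\mu\cdot y'\ge0 .$$
By (4), $\mu$ is a multiplier.

Conversely, let $\mu\in M\cap W_\rho$ and $T\in\partial^s_{C,1}f(0)$ satisfy $\mu T=0$. Write
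$$T(y,y',x,r)=Ry+R'y'+Sx+re-y-y'.$$
Then
$$\mu R=\mu R'=\mu,\qquad\mu S=0,\qquad\mu\cdot e=0,$$
and (4) reads
$$b_i\cdot(Ry+R'y'+Sx+re)-\beta_i\le\phi(y,y',x,r)\qquad(i=1,\dots,m).$$
Letting only $y'$ vary, we get $b_iR'\in\Omega$ for all $i$. Hence $\mu=\mu R'\in\Omega$.

Now put $y'=0$. By Farkas' lemma, for each $i$ there is a probability vector $(w_{i0},\dots,w_{im})$ such that
$$b_i\cdot e=w_{i0},\quad b_iR=\sum_{j\ge1}w_{ij}b_j,\quad b_iS\in\sum_{j\ge1}w_{ij}Q_j,\quad\sum_{j\ge1}w_{ij}\beta_j\le\beta_i .\tag{6}$$
It remains to show that $w_{ii}=1$ for all $i$.

The first relation in (6) gives $e\in D$. By (1), $e=0$, so all $w_{i0}$ vanish. The second and fourth relations give $q-Rq\in D$. Since $\mu\cdot(q-Rq)=0$, we have $Rq=q$ by (1), that is,
$$\sum_jw_{ij}\beta_j=\beta_i\quad\text{for all }i.\tag{7}$$

Among the probability vectors $\lambda$ with $\sum_i\lambda_ib_i=\mu$, choose one that maximizes $\sum_i\lambda_i\beta_i^2$. The probability vector $\lambda'_j:=\sum_i\lambda_iw_{ij}$ represents $\mu R=\mu$ as well. By (7) and maximality,
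$$\sum_{i,j}\lambda_iw_{ij}(\beta_j-\beta_i)^2=\sum_j\lambda'_j\beta_j^2-\sum_i\lambda_i\beta_i^2\le0 .$$
The $\beta_j$ are distinct, so $w_{ii}=1$ and $b_iR=b_i$ whenever $\lambda_i>0$. These $b_i$ span $\mathbb R^n$, because $\mu$ is generic. Thus $R$ is the identity, and $b_i=\sum_jw_{ij}b_j$ for every $i$. As $b_i$ is a vertex of $M$, it follows that $w_{ii}=1$. ∎

The next lemma is a variant of the constructions in [11,12]. We include a proof of the form that we use.

**Lemma 4** *Fix rationals $t_0<t_1$. Given a polytope $P\subset[t_0,t_1]\times\mathbb R\times\mathbb R^k$ as the convex hull of a list of rational points, with $k$ part of the input, it is NP-hard to decide whether $P$ contains a point of the form $(t,t^2,0)$.*

*Proof* It is NP-hard to decide whether an integer system $Gx=g$ has a solution with entries in $\{0,1\}$ [9]. Consider the linear system
$$Gx=g,\qquad0\le x_i\le1,\qquad\max\{0,x_i+x_j-1\}\le y_{ij}\le1\quad(i<j),\tag{8}$$
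and the linear forms
$$\sigma:=\sum_{i\geq1}4^{-i}x_i,\qquad\omega:=\sum_{i\geq1}16^{-i}x_i+2\sum_{i<j}4^{-i-j}y_{ij}.$$
On (8) we have $y_{ij}\ge x_i(x_i+x_j-1)$, that is, $y_{ij}-x_ix_j\ge-x_i(1-x_i)$. Therefore
$$\omega-\sigma^2\ge\sum_i16^{-i}x_i(1-x_i)\Big(1-2\sum_{j>i}4^{i-j}\Big)\ge\frac13\sum_i16^{-i}x_i(1-x_i).$$
So $\omega=\sigma^2$ forces $x$ to be binary. Conversely, a binary solution with $y_{ij}=x_ix_j$ satisfies (8) and $\omega=\sigma^2$.

With slack variables, (8) becomes $\zeta\in\mathbb R^J_+$, $G'\zeta=g'$. All coordinates of its solutions are at most $2$, so the solutions lie in the simplex $\Delta:=\{\zeta\ge0:\sum_j\zeta_j\le2J\}$. On $\Delta$ we have $0\le\sigma\le J$. Put $\kappa:=(t_1-t_0)/J$, and let $P$ be the image of $\Delta$ under the affine mapping
$$\zeta\mapsto\big(t_0+\kappa\sigma,\ t_0^2+2t_0\kappa\sigma+\kappa^2\omega,\ G'\zeta-g'\big).$$
This polytope is the convex hull of $J+1$ explicit points. It contains a point $(t,t^2,0)$ exactly when (8) has a solution with $\omega=\sigma^2$. ∎

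**Theorem 2** *Fix rational $A$, $q\in\operatorname{int}D$ and $\rho\ge0$. Let $C=q+D$, and consider instances of the form (3).*

(a) *Whether $0\in\mathrm{He}_\rho(f,C,\varepsilon)$ is decidable in polynomial time.*

(b) *If $D$ is simplicial, whether $0\in\mathrm{VI}_\rho(f,C,\varepsilon)$ is decidable in polynomial time.*

(c) *If $D$ is not simplicial, deciding whether $0\in\mathrm{VI}_\rho(f,C,1)$ is NP-hard, even when the sum in (3) has one term.*

*Proof* By linear programming duality, for $\mu\in D^+$ the inequality $x^*\cdot x-\eta\le\mu f(x)$ holds for all $x$ if and only if there exist $w_{kl}\ge0$ with
$$\sum_lw_{kl}=\mu\cdot d_k\ \text{ for all }k,\qquad x^*=\mu L+\sum_{k,l}w_{kl}g_{kl},\qquad\sum_{k,l}w_{kl}\theta_{kl}\le\eta .$$
Call this system $\mathcal L(\mu,x^*,\eta)$. It is linear and homogeneous in $(\mu,x^*,\eta,w)$. Up to a positive factor, the condition $\mu\in W_\rho$ is also linear. It reads $\mu\in\operatorname{co}\{\alpha_1,\dots,\alpha_p\}$ if $\rho>0$, and $\mu=\sum_i\lambda_ia_i$ with all $\lambda_i\ge1$ if $\rho=0$.

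(a) By Lemma 1(a), it suffices to test the feasibility of $\mathcal L(\mu,0,\varepsilon\mu\cdot q)$ with $\mu\in W_\rho$.

(b) Here $m=n$, and each $\mu\in W_\rho$ equals $\sum_i\mu_ib_i$ with all $\mu_i>0$. For a given $\mu$, the forms $x_i^*:=\mu_ib_iT$ can be prescribed freely and determine $T$. By (4) and Lemma 1(b), we must test the linear system
$$\sum_i\mu_ib_i\in W_\rho,\qquad\sum_ix_i^*=0,\qquad\mathcal L(\mu_ib_i,x_i^*,\varepsilon\mu_i\beta_i)\quad(i=1,\dots,n),$$
with separate variables $w$ for each $i$.

(c) Now $m>n$. Relabel so that $b_1,\dots,b_n$ is a basis and $b_{n+1}=\sum_{i\le n}c_ib_i$ with $c_1c_2\ne0$. This is possible because no two of the $b_i$ are proportional.

For a generic $\mu=\sum_{i\le n}\mu_ib_i$, put $t(\mu):=\mu_2/\mu_1$. Since $D_\rho$ is pointed, $W_\rho$ has interior points. So $M\cap W_\rho$ contains a ball of the hyperplane $\{\mu:\mu\cdot d=1\}$ consisting of generic points, and $t$ is not constant on this ball. Choose in it a segment $\Omega$ with rational endpoints at which $t$ takes values $t_0<t_1$. Being linear fractional, $t$ maps $\Omega$ bijectively onto $[t_0,t_1]$.

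For $\mu\in\Omega$, both $\{\mu,b_2,b_3,\dots,b_n\}$ and $\{\mu,b_{n+1},b_3,\dots,b_n\}$ are bases. Hence there are unique vectors $s(\mu)$ and $s'(\mu)$, both annihilated by $\mu,b_3,\dots,b_n$, such that
$$b_2\cdot s(\mu)=-1,\qquad b_{n+1}\cdot s'(\mu)=-1 .$$
With $t=t(\mu)$, we find $b_1\cdot s(\mu)=t$ and $b_{n+1}\cdot s(\mu)=c_1t-c_2$. The last number is nonzero, since $s(\mu)\ne0$. Therefore $s'(\mu)=s(\mu)/(c_2-c_1t)$.

Let $I$ be a compact interval with rational endpoints that contains all the numbers $b_i\cdot s(\mu)$ and $b_i\cdot s'(\mu)$ for $\mu\in\Omega$. All choices so far depend only on $A$, $q$ and $\rho$.

Let $P$ be an input of Lemma 4. On $[t_0,t_1]\times\mathbb R\times\mathbb R^k$, define
$$\Psi(t,u,z):=\frac{(c_2t-c_1u,\ t,\ z)}{c_2-c_1t}.$$
This mapping is injective because $c_1c_2\ne0$. Its denominator has constant sign, so $\Psi(P)$ is the convex hull of the images of the points that span $P$. In $\mathbb R^{2+k}$, put
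$$Q_1:=\Psi(P),\qquad Q_2:=\{-1\}\times I\times\{0\},\qquad Q_{n+1}:=I\times\{-1\}\times\{0\},$$
$$Q_i:=\{0\}\quad(3\le i\le n),\qquad Q_i:=I\times I\times\{0\}\quad(i>n+1).$$

Fix $\mu\in\Omega$. The conditions $\mu S=0$ and $b_iS\in Q_i$ for $i\ge2$ hold exactly when the columns of $S$ are $s(\mu),s'(\mu),0,\dots,0$. For this $S$,
$$b_1S=\Big(t,\frac t{c_2-c_1t},0\Big)=\Psi(t,t^2,0),\qquad t=t(\mu).$$
Thus (5) is solvable if and only if $(t(\mu),t(\mu)^2,0)\in P$.

The mapping $f$ of Proposition 1 therefore satisfies $0\in\mathrm{VI}_\rho(f,C,1)$ if and only if $P$ contains a point $(t,t^2,0)$. Its function $\phi$ is a maximum of polynomially many affine functions, which can be listed in polynomial time. Lemma 4 completes the proof. ∎

*Example 1* Let $D=\{y\in\mathbb R^3:|y_1|\le y_3,\ |y_2|\le y_3\}$ and $q=(0,0,1)$. This cone has four facets, so checking (AVVIP) is NP-hard for every rational $\rho\ge0$. Three objectives is the least number to which Theorem 2(c) applies, since every solid pointed polyhedral cone in $\mathbb R^2$ is simplicial.

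*Remark 2* The dichotomy also has a geometric form that does not depend on any complexity assumption. For a simplicial cone, the proof of (b) shows that the multipliers of an instance form a convex set. For any other cone, let $P$ be the convex hull of finitely many rational points $(t,t^2,0)$ with $t\in[t_0,t_1]$. The multipliers in $M$ then form a finite set of any prescribed positive cardinality.

## 5 Hardness of estimating the loss for a variable ordering cone

By Theorem 1, the error needed in (AVVIP) lies between $1$ and $K_\rho(C)$ times the error needed for proper efficiency. We show that it is hard to tell which end of this interval is close to the true value.

A *label cover instance* consists of a bipartite graph $(U,V,E)$, a finite set $\Sigma$, and mappings $\pi_{uv}:\Sigma\to\Sigma$ for $(u,v)\in E$. A labelling of the vertices by $\Sigma$ satisfies the edge $(u,v)$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. We use the following consequence of the PCP theorem [1] and the parallel repetition theorem [14].

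**Lemma 5** ([1,14]) *For each $\gamma\in(0,1)$ there is a finite $\Sigma$ for which it is NP-hard to distinguish the label cover instances in which some labelling satisfies all edges from those in which every labelling satisfies at most $\gamma|E|$ edges.*

**Theorem 3** *Fix a rational $\delta\in(0,1/2)$. Consider rational inputs $A$, $q\in\operatorname{int}D$, $\rho>0$ and $f$, where $C=q+D$, $K_\rho(C)\ge2^p$, and $f$ is of the form (3) with two affine pieces. Suppose that $1$ is the least $\varepsilon$ with $0\in\mathrm{He}_\rho(f,C,\varepsilon)$. It is NP-hard to distinguish between*

(i) $0\in\mathrm{VI}_\rho(f,C,1+\delta)$;

(ii) $0\notin\mathrm{VI}_0\big(f,C,(1-\delta)K_\rho(C)\big)$.

*Proof* Put $\gamma:=\delta/9$, take an instance from Lemma 5, and let
$$k:=|\Sigma|,\qquad p:=k|U|+(k+1)|V|+2,\qquad\rho:=\gamma2^{-p}.$$
Then $\rho p\le\gamma$. Use coordinates $(y,z,t,s)\in\mathbb R^{U\times\Sigma}\times\mathbb R^{V\times\Sigma}\times\mathbb R\times\mathbb R$. The $p$ rows of $A$ are the forms
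$$y_{ul},\qquad z_{vl},\qquad\frac t{k+1},\qquad\frac{t+s-\sum_{l\in\Sigma}z_{vl}}{1+\rho}\quad(v\in V),\qquad\frac s\rho .$$
Set
$$q:=(\mathbf 1,\mathbf 1,k+1,\rho),\qquad d:=2\,(0,\mathbf 1,1,k).$$
Every row equals $1$ at $q$. Also $d\in D$, and every row except $s/\rho$ is at most $2$ at $d$. The unit vector of a coordinate $y_{ul}$ lies in $D$ and is annihilated by all rows but one. By Corollary 1(b),
$$2^p\le K_\rho(C)=p+\frac1\rho\le\frac{1+\gamma}\rho.\tag{9}$$

Let $H:=\{x\in\mathbb R^{U\times\Sigma}:\sum_lx_{ul}=1\text{ for all }u\}$, and define the bilinear form
$$G(x,z):=\frac1{|E|}\sum_{(u,v)\in E}\sum_{l\in\Sigma}x_{ul}\,z_{v,\pi_{uv}(l)} .$$
For $x\in H$, define the linear form
$$\mu_x\cdot(y,z,t,s):=\frac\gamma{|U|}\,x\cdot y+(1-\gamma)G(x,z)+\rho\,\xi\cdot(y,z,t,s).$$
The mapping $x\mapsto\mu_x$ is affine, and $\mu_x\cdot q=1+\rho p$. If $x\ge0$, the first two terms form a convex combination of rows, so $\mu_x\in W_\rho$.

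Let $Z$ be the common kernel of the forms $\mu_x$, $x\in H$. A basis of $Z$ is computable in polynomial time. Take the mapping of Lemma 3,
$$f(\zeta,r):=\zeta-rq+\max\{r-1,0\}\,d,\qquad(\zeta,r)\in Z\times\mathbb R .$$
For $x\in H$ with $x\ge0$, we have $\mu_x\cdot d\ge2k\ge\mu_x\cdot q$. Lemmas 3(a) and 1(a) give $0\in\mathrm{He}_\rho(f,C,1)$. No smaller error works, because $f(0,1)=-q$.

Suppose first that some labelling satisfies all edges. Let $x$ and $z$ be its indicator vectors, and put $\bar e:=(0,z,1,0)$. Then
$$0\le_D2\bar e\le_Dd,\qquad|\bar e|_C=1,\qquad\mu_x\cdot\bar e\ge1-\gamma .$$
The number $\theta:=(\mu_x\cdot q)/(\mu_x\cdot\bar e)$ is at most $(1+\gamma)/(1-\gamma)\le1+\delta<2$. Lemma 3(b), applied with $e=\theta\bar e$, gives (i).

Suppose now that every labelling satisfies at most $\gamma|E|$ edges. A bilinear form attains its maximum over a product of polytopes at a pair of vertices. Hence
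$$G(x',z')\le\gamma\Big(\max_u\sum_lx'_{ul}\Big)\Big(\max_v\sum_lz'_{vl}\Big)\qquad\text{for all }x',z'\ge0.\tag{10}$$
Let $0\in\mathrm{VI}_0(f,C,\eta)$, and take $\mu$ and $e$ from Lemma 3(b). Scale $\mu$ so that $\mu\cdot q=1+\rho p$. It lies in $Z^\perp$, which is the span of the forms $\mu_x$. By the normalization it is an affine combination of them, so $\mu=\mu_x$ for some $x\in H$.

Evaluating $\mu$ at the unit vector of $y_{ul}$ gives $x_{ul}\ge-\rho|U|/\gamma\ge-1/k$. The positive part $x^+$ therefore satisfies $\sum_lx^+_{ul}\le2$ for all $u$. From $0\le_De\le_Dd$ we get $e=(0,z,t,s)$, with $z\ge0$, $t\le2$ and $\sum_lz_{vl}\le2+s$.

If $s\le1$, then (10) gives $G(x,z)\le G(x^+,z)\le6\gamma$. Moreover, $\rho\,\xi\cdot e\le s+2\rho p$. Thus
$$1\le\mu\cdot q=\mu\cdot e\le s+8\gamma .$$
So $s\ge1-8\gamma$, and this also holds when $s>1$. By (9),
$$\eta\ge|e|_C\ge\frac s\rho\ge\frac{1-8\gamma}{1+\gamma}K_\rho(C)>(1-\delta)K_\rho(C).$$
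This proves (ii), and Lemma 5 completes the proof. ∎

*Remark 3* Case (i) implies $0\in\mathrm{VI}_0(f,C,1+\delta)$, so the same gap occurs for the variational inequality with dilation parameter $0$. Unless P = NP, no polynomial time algorithm with the cone as input approximates the infimal error in (AVVIP) within a factor polynomial in $p$, even for objectives with two affine pieces.

## 6 Conclusions

For continuous cone-convex objectives and convex approximation sets bounded away from zero, the sufficient condition of [7] becomes necessary exactly when the error is enlarged by the factor $K_\rho(C)$. This factor is finite only if $\rho>0$ and $C$ stays away from every hyperplane $a_i\cdot y=0$. In that case it has order $1/\rho$ as $\rho\to0$.

For rational piecewise affine instances and $C=q+D$ with $q\in\operatorname{int}D$, the condition can be checked in polynomial time if and only if the fixed cone is simplicial, provided that P ≠ NP. Approximate proper efficiency itself can always be checked by linear programming. When the cone is part of the input, the bounds of Theorem 1 are essentially the best that a polynomial time algorithm can guarantee, under the same proviso.
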